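# A Short Proof of the Relative Strength of Flow Refueling Location Problem Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviation Flow Refueling Location Problem (FRLP) asks where to build stations so that as much traffic as possible has an acceptable route that it can complete. Sugishita, Carvalho and Atallah compared the linear programming (LP) relaxations of its two set-covering formulations with each other and with the tightest concave extension of each demand's served volume. They showed that the three are ordered, that they coincide on a single simple path, and that both gaps are unbounded.

We give a short, self-contained proof of all these statements. One explicit rounding rule proves the equality for a simple path, without vertex analysis or total unimodularity. One instance, analyzed by counting, exhibits both gaps at once and uses only simple paths.

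## 1 Introduction

Kuby and Lim [7] proposed the Flow Refueling Location Problem (FRLP) for planning stations when vehicles can travel only a limited distance between stops. Their model gives each demand one path. The deviation FRLP of Kim and Kuby [6] gives it several, and counts the demand as served when at least one of them can be driven.

On the modeling side, Capar et al. [3] described the traversability of a path by covering inequalities. Yıldız et al. [11] imposed these inequalities path by path, which gives the *disaggregated* formulation. Arslan et al. [1] and Göpfert and Bock [5] imposed covering inequalities demand by demand, which gives the *aggregated* formulation. Nordlund et al. [9] later added station capacities to it.

On the theoretical side, the two formulations were compared by Sugishita, Carvalho and Atallah [10, Propositions 9 and 10]. Their main result has three parts:

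- The aggregated relaxation lies between the tightest concave extension and the disaggregated relaxation.
- All three agree for a demand with one simple path.
- Each of the two ratios between successive bounds can be arbitrarily large.

Theirs is the only earlier proof that we know. It is already short for the first part, and we keep its idea. We simplify the other two parts, as Table 1 shows.

**Table 1.** Ingredients of the two proofs

| Statement | Sugishita et al. [10] | This paper |
|---|---|---|
| Ordering | Union of one binding set per path | The same union, applied to closed formulas |
| Equality on a simple path | Vertex analysis of a lifted polytope, total unimodularity of interval matrices [4], an LP formula for the concave extension, and a comparison of hypographs | One rounding rule and concavity |
| Unbounded gaps | Two instances, one built from a walk through all permutations and analyzed by successive relaxations of that LP | One complete graph and counting |

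Our rounding rule combines two classical devices, the systematic sampling of Madow [8] and threshold rounding. The use of dependent rounding to prove exactness of a relaxation is also well established; see Bertsimas et al. [2]. The step specific to our proof is to take the LP value both as the sampling period and as the probability of sampling. Our gap instance merges the two mechanisms used in [10]: nodes shared by many paths, and the familiar covering gap of a complete uniform hypergraph. No result from these works is assumed.

Section 2 sets up the formulations, and Section 3 contains the whole proof. Section 4, which the proof does not need, treats other routing assumptions. Section 5 concludes.

## 2 Formulations of the Deviation FRLP

We use the model and notation of [10]. Let $G=(N,A)$ be an undirected graph with edge lengths in $(0,d]$, where $d$ is the travel range. A *path* has at least one edge and may repeat nodes; it is *simple* if it does not. Each demand $q\in Q$ has a volume $f_q\ge 0$ and a finite nonempty set $R_q$ of paths from its origin to its destination.

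A *placement* is a vector $x\in\{0,1\}^N$ marking the nodes with stations. The allowed placements form the set $X=\bar X\cap\{0,1\}^N$, where $\bar X\subseteq[0,1]^N$ is a polytope. We write $x(S)=\sum_{j\in S}x_j$.

Driving back and forth along a path $r$ produces a periodic sequence of nodes $(w_i)_{i\in\mathbb Z}$. Put

$$
S_i=\{w_h:\ h<i \text{ and the distance driven from step } h \text{ to step } i \text{ is at most } d\}.
$$

The vehicle reaches step $i$ exactly when it has refueled within the preceding distance $d$. Thus $r$ is *traversable* exactly when every $S_i$ contains a station, which is the covering description of [3]. Let $C_r^{\mathrm{disagg}}=\{S_i:i\in\mathbb Z\}$.

**Lemma 1.**

(i) *If $r$ is simple, every member of $C_r^{\mathrm{disagg}}$ is a set of consecutive nodes of $r$.*

(ii) *If every edge of $r$ has length $d$, then $C_r^{\mathrm{disagg}}=\{\{j\}: j\in r\}$.*

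*Proof.* The set $S_i$ is the node set of a walk inside $r$, which gives (i). In case (ii), $S_i=\{w_{i-1}\}$. ∎

Demand $q$ is *served* if some path in $R_q$ is traversable. The disaggregated formulation is

$$
\max_{x\in X,\ z\text{ binary}}\Big\{\sum_{q\in Q}\sum_{r\in R_q}f_qz_{qr}:\ \sum_{r\in R_q}z_{qr}\le1,\ \ z_{qr}\le x(S)\quad \forall q\in Q,\ r\in R_q,\ S\in C_r^{\mathrm{disagg}}\Big\}. \tag{1}
$$

Let $C_q^{\mathrm{agg}}$ consist of all unions $\bigcup_{r\in R_q}S_r$ obtained by choosing one $S_r\in C_r^{\mathrm{disagg}}$ for each $r\in R_q$. Such a union can be chosen free of stations exactly when no path in $R_q$ is traversable. So $q$ is served if and only if every member of $C_q^{\mathrm{agg}}$ contains a station. This gives the aggregated formulation

$$
\max_{x\in X,\ y\text{ binary}}\Big\{\sum_{q\in Q}f_qy_q:\ y_q\le x(S)\quad\forall q\in Q,\ S\in C_q^{\mathrm{agg}}\Big\}. \tag{2}
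$$

## 3 Strength of the Two Formulations

Fix $x\in[0,1]^N$, let $y$ and $z$ take values in $[0,1]$, and put

$$
m_r(x)=\min_{S\in C_r^{\mathrm{disagg}}}x(S).
$$

The constraints of (1) become $0\le z_{qr}\le m_r(x)$ and $\sum_r z_{qr}\le1$. The largest possible contributions of demand $q$ to (1) and (2) are therefore

$$
v_q^{\mathrm{disagg}}(x)=f_q\min\Big\{1,\sum_{r\in R_q}m_r(x)\Big\},\qquad
v_q^{\mathrm{agg}}(x)=f_q\min\Big\{1,\min_{S\in C_q^{\mathrm{agg}}}x(S)\Big\}. \tag{3}
$$

These values do not depend on which covering description of traversability is used. Given two descriptions, every member $S$ of one contains a member of the other, as one sees by placing stations exactly outside $S$. Hence the minima in (3) are the same for both.

The function $v_q^{\mathrm{agg}}$ is concave. It equals $f_q$ at placements that serve $q$, and $0$ at all other placements. Following [10], let $K_q$ be the set of concave functions on $[0,1]^N$ that take these same values on $\{0,1\}^N$, and define

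$$
v_q^{\mathrm{tight}}(x)=\inf_{v\in K_q}v(x).
$$

**Lemma 2.** *If every placement that serves $q$ has at least $L>0$ stations, then $v_q^{\mathrm{tight}}(x)\le f_q\,x(N)/L$ for all $x\in[0,1]^N$.*

*Proof.* The function $\min\{v_q^{\mathrm{agg}}(x),\,f_q\,x(N)/L\}$ is concave and agrees with $v_q^{\mathrm{agg}}$ at every placement, so it belongs to $K_q$. ∎

We first prove the pointwise comparison, which is Proposition 9 of [10].

**Proposition 3.** *For every $q\in Q$ and $x\in[0,1]^N$:*

(i) *$v_q^{\mathrm{tight}}(x)\le v_q^{\mathrm{agg}}(x)\le v_q^{\mathrm{disagg}}(x)$.*

(ii) *If $R_q=\{r\}$, the second inequality is an equality.*

(iii) *If $R_q=\{r\}$ and $r$ is simple, both inequalities are equalities.*

*Proof.* (i) The first inequality holds because $v_q^{\mathrm{agg}}\in K_q$. For the second, choose for each $r\in R_q$ a set attaining $m_r(x)$. The union $S$ of these sets lies in $C_q^{\mathrm{agg}}$ and satisfies $x(S)\le\sum_r m_r(x)$. Now apply (3).

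(ii) Both expressions in (3) equal $f_q\min\{1,m_r(x)\}$.

(iii) Put $y=\min\{1,m_r(x)\}$. It remains to show that $v(x)\ge f_qy$ for every $v\in K_q$.

Number the nodes in their order along $r$, with the nodes outside $r$ last. Lay intervals of lengths $x_1,x_2,\dots$ end to end:

$$
I_j=[\,x_1+\dots+x_{j-1},\ x_1+\dots+x_j\,).
$$

Draw $u$ uniformly from $[0,1)$ and define a random placement $b$ by

$$
b_j=1\iff
\begin{cases}
I_j\text{ contains a point of }u+y\mathbb Z, & \text{if } u<y,\\
u<x_j, & \text{if } u\ge y.
\end{cases} \tag{4}
$$

*The mean of $b$ is $x$.* The values $u<y$ that give $b_j=1$ are the residues of $I_j$ modulo $y$, and they have measure $\min\{x_j,y\}$. (There are none if $y=0$.) The values $u\ge y$ that give $b_j=1$ have measure $\max\{x_j-y,0\}$. These two measures add up to $x_j$.

*If $u<y$, then $b$ serves $q$.* Let $S\in C_r^{\mathrm{disagg}}$. By Lemma 1(i), $\bigcup_{j\in S}I_j$ is a half-open interval of length $x(S)\ge y$. It therefore contains a point of $u+y\mathbb Z$, so $S$ contains a station.

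Since $b$ takes finitely many values, concavity gives, for every $v\in K_q$,

$$
v(x)=v(\mathbb E\,b)\ \ge\ \mathbb E\,v(b)=f_q\Pr(b\text{ serves }q)\ \ge\ f_qy. \qquad ∎
$$

**Example 4.** Let $r=(1,2,3)$ with both edges of length $d/2$, so that $C_r^{\mathrm{disagg}}=\{\{1,2\},\{2,3\}\}$. At $x=(0.7,0.2,0.3)$ we have $y=0.5$, and rule (4) produces

$$
x=0.3\,(1,0,1)+0.2\,(1,1,0)+0.2\,(1,0,0)+0.3\,(0,0,0).
$$

The first two placements serve the demand, and their weights add up to $y$.

We turn to the size of the gaps. For $\bullet\in\{\mathrm{tight},\mathrm{agg},\mathrm{disagg}\}$, let

$$
U^{\bullet}=\sup_{x\in\bar X}\sum_{q\in Q}v_q^{\bullet}(x).
$$

Thus $U^{\mathrm{disagg}}$ and $U^{\mathrm{agg}}$ are the LP bounds of (1) and (2). The next statement contains Proposition 10 of [10], where the two inequalities are obtained on different instances.

**Proposition 5.** *For every $\gamma>1$ there is an instance with one demand, simple paths and a cardinality budget in which all three suprema are positive and attained, and*

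(i) *$\gamma\,U^{\mathrm{agg}}\le U^{\mathrm{disagg}}$,*

(ii) *$\gamma\,U^{\mathrm{tight}}\le U^{\mathrm{agg}}$.*

*Proof.* Take an integer $n\ge\gamma$ and put $k=n(n+1)$. Let $G$ be the complete graph on a disjoint union $N=M\cup W$ with $|M|=n$ and $|W|=2k$, all edges having length $d$. The only demand $q$ has volume $1$ and joins two nodes of $M$. Its paths are the simple paths between these two nodes that visit all of $M$ and exactly $k$ nodes of $W$. Let

$$
\bar X=\{x\in[0,1]^N:x(N)\le1\}.
$$

By Lemma 1(ii), the members of $C_q^{\mathrm{agg}}$ are formed by picking one node from each path.

*Upper bounds.* Each $j\in M$ lies on every path, so $\{j\}\in C_q^{\mathrm{agg}}$. Hence $v_q^{\mathrm{agg}}(x)\le\min_{j\in M}x_j\le1/n$ on $\bar X$.

Serving $q$ requires $n+k=n(n+2)$ stations, so Lemma 2 gives $v_q^{\mathrm{tight}}\le1/(n+k)$ on $\bar X$. This bound is attained at $b/(n+k)$, where $b$ marks the nodes of a path, because every $v\in K_q$ is concave with $v(0)=0$ and $v(b)=1$.

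*Lower bounds.* Define

$$
x'_j=\frac1{n+2}\quad(j\in M),\qquad x'_j=\frac1{k(n+2)}\quad(j\in W).
$$

Then $x'(N)=1$, so $x'\in\bar X$. Every member of $C_q^{\mathrm{agg}}$ contains a node of $M$ or more than $k$ nodes of $W$, since otherwise some path would avoid it. Hence $v_q^{\mathrm{agg}}(x')\ge1/(n+2)$.

Each path has $m_r(x')=1/(k(n+2))$, and there are at least $\binom{2k}{k}\ge\binom{2k}{2}\ge k(n+2)$ paths. By (3), $v_q^{\mathrm{disagg}}(x')=1$, its largest possible value.

Altogether,

$$
U^{\mathrm{tight}}=\frac1{n(n+2)},\qquad \frac1{n+2}\le U^{\mathrm{agg}}\le\frac1n,\qquad U^{\mathrm{disagg}}=1,
$$

and $U^{\mathrm{agg}}$ is attained by continuity. Both ratios are at least $n\ge\gamma$. ∎

## 4 Other Routing Assumptions

### 4.1 Restricted Path Sets

The two instances in [10] have features that the statement proved there does not require. One allows exactly the shortest paths, and the other allows a single, non-simple path. The same counting covers both situations.

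**Proposition 6.** *For every $\gamma>1$, each of the following occurs in an instance with one demand of volume $1$ and a cardinality budget.*

(i) *$R_q$ is the set of all shortest paths, and $\gamma\,U^{\mathrm{agg}}\le U^{\mathrm{disagg}}=1$.*

(ii) *$R_q$ has one element, and $\gamma\,U^{\mathrm{tight}}\le U^{\mathrm{agg}}=1$.*

*Proof.* Take an integer $k\ge2\gamma$.

(i) We use the first instance of [10]. In a simple origin–destination path with $k$ nodes, replace the first edge by $k$ parallel two-edge paths. Give every edge length $d$, and impose $x(N)\le2$. There are $2k$ nodes, and the constant vector $1/k$ has $v_q^{\mathrm{disagg}}=1$. The $k$ original nodes lie on every path, so $U^{\mathrm{agg}}\le2/k$.

(ii) We use a variant of the second instance of [10]. Take the complete graph on $4k$ nodes with edges of length $d/(2k)$, and impose $x(N)\le4$. List each $2k$-subset of $N$ as a block of $2k$ distinct nodes, and concatenate the blocks into one path $r$. Order the nodes within the blocks so that successive nodes of $r$ differ and its two ends differ.

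Each $S_i$ consists of the nodes visited at $2k$ consecutive steps. Every $2k$-subset occurs in this way, so serving $q$ requires more than $2k$ stations. Lemma 2 gives $U^{\mathrm{tight}}\le2/k$.

Among any $2k$ consecutive steps, a block containing the $k$-th step, driven in either direction, covers the first $k$ steps or the last $k$. Hence $|S_i|\ge k$ for all $i$, and the constant vector $1/k$ has $v_q^{\mathrm{agg}}=1$. ∎

### 4.2 Cyclic Routing

In the cyclic FRLP of [10], the members of $R_q$ are closed walks through the origin and the destination. The sets $S_i$ are defined as before, with the vehicle repeating the closed walk.

As observed in [10], the ordering and the unbounded gaps persist, and our proofs apply unchanged. The proof of Proposition 3(i) uses no special structure of the covering families. The instance of Proposition 5 becomes a cyclic instance with the same families when each path is replaced by its out-and-back walk.

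## 5 Conclusions

We proved the full comparison theorem of Sugishita, Carvalho and Atallah directly from the definitions. The tightest concave extension never has to be described. Rule (4) bounds it from below by writing a fractional solution as an average of placements, and Lemma 2 bounds it from above by a linear function. The proof also shows that both gaps can be arbitrarily large in the same instance, even when every path is simple.
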